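# Attribute-Distributed Learning: A Short Proof of the Gaussian Contraction Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng, Kulkarni, and Poor showed that, for two agents observing jointly Gaussian attributes with correlation ρ, iterative projection contracts the mean square distance between zero-mean polynomial estimators by the factor ρ⁴. This paper proves their theorem by two applications of the Cauchy–Schwarz inequality. The first shows that a certain constant K is finite, and the second shows that K² ≤ K. No orthogonal expansion, spectral theorem, differentiation, or approximation argument is used. The proof covers every square-integrable hidden rule and every pair of square-integrable estimators with equal means. For |ρ| < 1, the condition on the means cannot be dropped. The underlying inequality is Gebelein's, and the argument simplifies the closest earlier proof of it, due to Yu.**

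***Index Terms*—Additive models, distributed learning, Gebelein's inequality, maximal correlation.**

## I. Introduction

In attribute-distributed learning, several agents predict a common outcome although each sees only some of the attributes. A natural way to cooperate is for each agent to fit whatever the others have left unexplained. With unlimited noiseless data, each fit is a conditional expectation, and the procedure is the population version of backfitting [2], [4].

The main theorem of Zheng, Kulkarni, and Poor [13, Theorem 2] gives the speed of this procedure for two agents with jointly Gaussian attributes and a zero-mean polynomial hidden rule. Their proof computes the effect of one round on the coefficients of a polynomial. The inequality behind the theorem is classical and has several other proofs. Those known to us rely on an expansion, a differential inequality, or a passage to the limit.

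We consider two questions:

1) Can the exact factor be obtained without any of these tools?
2) Can all square-integrable estimators be treated at once?

Both answers are yes, once the means of the estimators are accounted for. Section II reviews earlier proofs and identifies the ideas we borrow. Section III describes the model and states the results. Section IV compares the proofs and extends ours to several Gaussian attributes per agent, and Section V concludes. The theorems are proved in the appendixes.

## II. Review of Existing Proofs

Write $\|U\|=(\mathbb E[U^2])^{1/2}$. Call $(X,Y)$ an *$r$-pair* if it is jointly Gaussian with zero means, unit variances, and correlation $r$. The inequality of Gebelein [8] and Lancaster [9] states that

$$\big\|\mathbb E[g(X)\mid Y]\big\|\le |r|\,\|g(X)\| \tag{1}$$

whenever $g(X)$ is square-integrable with zero mean. Equivalently, the maximal correlation $R(r)$ of an $r$-pair equals $|r|$. All the difficulty of the contraction theorem lies in (1), so we prove it from first principles. Its existing proofs fall into two groups.

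### A. Proofs Using Polynomials

The classical proof [9] shows that the Hermite polynomials are orthogonal eigenfunctions of the conditional expectation, with eigenvalues $r^k$. The calculation in [13] is of this type. Papadatos and Xifara [10] avoid explicit formulas. Since conditional expectation does not raise the degree, it is diagonal in the orthogonal polynomials, and the eigenvalues can be read from leading coefficients. To reach all square-integrable functions, these proofs also need the completeness of the polynomials.

### B. Proofs Without Polynomials

One can derive (1) from the Gaussian Poincaré inequality by differentiating along the Ornstein–Uhlenbeck semigroup [1]. One can also pass to a limit in the theorem of Dembo, Kagan, and Shepp on partial sums [7], or combine tensorization with the central limit theorem [6].

The most elementary proof we know, and the closest to ours, is that of Yu [12]. Our description follows [3], which quotes Yu's two lemmas and adapts his argument to another distribution. For $r,s\in[0,1]$, the lemmas give

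$$R(rs)\le R(r)R(s),\qquad R(r^2)=R(r)^2,\qquad R(2^{-1/2})\le 2^{-1/2}. \tag{2}$$

Two inductions yield $R(r)\le r$ at the points $r=2^{-m/2^k}$. The monotonicity of $R$ and the density of these points give the general case.

Both of our estimates have counterparts in (2). Our first is an $n$-summand form of the third relation, and is essentially the easiest case of [7]. Our second is one direction of the middle relation. We also borrow a principle from the theory of symmetric Markov semigroups: a constant in front of an exponential decay bound can be removed. It is usually proved by spectral theory or log-convexity; see Röckner and Wang [11] and Cattiaux, Guillin, and Roberto [5, Lemma 1.2].

Our contribution is to observe that the two estimates alone give the exact constant, in one line, so that the rest of these arguments can be discarded.

## III. Contraction in Additive Models

### A. Model and Problem Definition

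Agent $j\in\{1,2\}$ observes $X_j$, a random variable or vector. The hidden rule $\phi=\phi(X_1,X_2)$ is assumed throughout to satisfy $\mathbb E[\phi^2]<\infty$. This includes every polynomial in Gaussian attributes.

Let $\mathcal H_j$ be the space of square-integrable functions of $X_j$, identified when they agree almost surely, and write $P_jU=\mathbb E[U\mid X_j]$. The agents seek to solve

$$\min_{f_1\in\mathcal H_1,\ f_2\in\mathcal H_2}\|\phi-f_1-f_2\|^2. \tag{3}$$

As in [13], estimators are compared by the squared distance $d(f,f')=\|f-f'\|^2$.

### B. Iterative Projection

The procedure of [13] starts from $f_1^{(0)}=f_2^{(0)}=0$ and sets

$$f_1^{(t+1)}=P_1\big(\phi-f_2^{(t)}\big),\qquad f_2^{(t+1)}=P_2\big(\phi-f_1^{(t)}\big). \tag{4}$$

Thus $f_1^{(t+2)}=T(f_1^{(t)})$, where $T:\mathcal H_1\to\mathcal H_1$ is given by

$$T(f)=P_1\big(\phi-P_2(\phi-f)\big). \tag{5}$$

The first result is [13, Theorem 1], included for completeness.

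*Theorem 1:* For any distribution of $(X_1,X_2)$ and all $f,f'\in\mathcal H_1$, we have $d(T(f),T(f'))\le d(f,f')$.

For Gaussian attributes, this improves as follows.

*Theorem 2:* Let $X_1,X_2$ be jointly Gaussian random variables with positive variances and correlation $\rho$. Let $f,f'\in\mathcal H_1$, and put $\mu=\mathbb E[f-f']$. Then

$$d(T(f),T(f'))\le\rho^4\,d(f,f')+(1-\rho^4)\mu^2, \tag{6}$$

with equality whenever $f-f'$ is affine. In particular, if $f$ and $f'$ have equal means, then

$$d(T(f),T(f'))\le\rho^4\,d(f,f'), \tag{7}$$

and no smaller factor is possible.

Appendix A proves Theorem 1, and Appendix B proves Theorem 2.

Inequality (7) is [13, Theorem 2]. The statement there does not mention the means of the estimators, but its proof assumes that they are zero-mean polynomials. Some such condition is necessary: $T(f+1)=T(f)+1$, so (7) fails for $f'=f+1$ when $|\rho|<1$. Inequality (6) gives the sharp correction for unequal means.

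The idea of the proof is to fix $g$ with zero mean and unit variance, and let the correlation vary. Let $N(r)$ be the left side of (1). Placing $\lfloor r^{-2}\rfloor$ independent copies of $Y$ inside one $X$ gives $N(r)\le\sqrt2\,|r|$. Attaching two copies of $X$ to one $Y$ gives $N(r)^2\le N(r^2)$. Hence $K=\sup_{r\ne0}N(r)/|r|$ is finite and satisfies $K^2\le K$.

### C. The Limit and the Rate

The conclusions drawn in [13] from the theorem now follow. Assume the hypotheses of Theorem 2, with $|\rho|<1$.

By (5), $T$ preserves means. By (7), it is a contraction with constant $\rho^2$ in the norm $\|\cdot\|$ on the complete space of zero-mean elements of $\mathcal H_1$. Banach's fixed-point theorem gives a unique zero-mean fixed point $f_1^*$, and for every zero-mean $f\in\mathcal H_1$,

$$d(T^n(f),f_1^*)\le\rho^{4n}\,d(f,f_1^*). \tag{8}$$

Put $f_2^*=P_2(\phi-f_1^*)$. Then $(f_1^*,f_2^*)$ is the only solution of

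$$f_1=P_1(\phi-f_2),\qquad f_2=P_2(\phi-f_1) \tag{9}$$

with $\mathbb E[f_1]=0$. These equations say that $\phi-f_1^*-f_2^*$ is orthogonal to $\mathcal H_1$ and $\mathcal H_2$, so the pair solves (3).

If $\mathbb E[\phi]=0$, both $f_1^{(0)}$ and $f_1^{(1)}$ have zero mean, so (8) applies to the even and to the odd iterates of (4). The second agent converges as well, since $\|f_2^{(t+1)}-f_2^*\|\le\|f_1^{(t)}-f_1^*\|$.

## IV. Discussion

### A. Comparison of the Proofs

Table I lists what each proof of (1) needs. Relative to the argument based on (2), ours dispenses with submultiplicativity, one direction of the middle relation, both inductions, monotonicity, and the density argument. Unlike the polynomial proofs, it does not identify the other eigenvalues, which the contraction theorem does not require.

TABLE I
INGREDIENTS OF PROOFS OF (1)

| Proof | Main tools | Final step |
|---|---|---|
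| Polynomials [9], [10] | Orthogonal eigenfunctions and their eigenvalues | Completeness of polynomials |
| Semigroup [1] | Poincaré inequality and a differential inequality | Density of smooth functions |
| Partial sums [7] | Efron–Stein decomposition | Rational approximation of $r^2$ |
| Tensorization [6] | Csáki–Fischer identity | Central limit theorem and semicontinuity |
| Yu [12] | The three relations (2) and two inductions | Monotonicity and density |
| This paper | Cauchy–Schwarz, twice | $K^2\le K$ |

For the polynomials treated in [13], even Step 1 of our proof can be skipped. If $g$ is a zero-mean polynomial and $Z$ is standard Gaussian, then $\mathbb E[g(ry+\sqrt{1-r^2}\,Z)]$ is a polynomial in $(r,y)$, because the odd moments of $Z$ vanish. It is zero at $r=0$, hence divisible by $r$, and so $K<\infty$. A single use of Cauchy–Schwarz then remains.

### B. Several Attributes per Agent

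Inequality (6) also holds for jointly Gaussian vectors $X_1,X_2$, each with nonsingular covariance, if $\rho$ denotes their largest canonical correlation. After each vector is standardized, $\rho$ is the operator norm of the cross-covariance matrix.

To prove this, replace $r$ in the lemma of Appendix B by the matrix $C=\mathbb E[XY^{\mathsf T}]$, and $|r|$ by $\|C\|_{\rm op}$. In Step 1, take $n=\lfloor\|C\|_{\rm op}^{-2}\rfloor$ and

$$X=C(Y_1+\cdots+Y_n)+(I-nCC^{\mathsf T})^{1/2}Z.$$

In Step 2, take $X=CY+(I-CC^{\mathsf T})^{1/2}Z$, and likewise $X'$. The cross-covariance of $X$ and $X'$ is $CC^{\mathsf T}$, whose norm is $\|C\|_{\rm op}^2$. Take the supremum defining $K$ over all $C$ with $0<\|C\|_{\rm op}\le1$ and all dimensions of $Y$. The rest of the proof of (6) is unchanged, since $C$ and $C^{\mathsf T}$ have the same norm.

## V. Conclusion

We have proved the Gaussian contraction theorem of [13] for all square-integrable hidden rules and all square-integrable estimators with equal means, and have given the sharp correction for unequal means. The proof first obtains a bound with the wrong constant, and then removes the constant by comparing the correlations $r$ and $r^2$.

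## Appendix A
## Proof of Theorem 1

By (5),

$$T(f)-T(f')=P_1P_2(f-f'). \tag{10}$$

By Jensen's inequality, neither $P_1$ nor $P_2$ increases the norm. ∎

## Appendix B
## Proof of Theorem 2

*Lemma:* If $(X,Y)$ is an $r$-pair and $g(X)$ is square-integrable with zero mean, then $\|\mathbb E[g(X)\mid Y]\|\le|r|\,\|g(X)\|$.

*Proof:* The claim is clear if $r=0$ or $\|g(X)\|=0$. Fix $g$ with $\|g(X)\|=1$. The law of an $r$-pair depends only on $r$, so one function $h_r$ satisfies $\mathbb E[g(X)\mid Y]=h_r(Y)$ for all $r$-pairs. Put

$$N(r)=\|h_r(Y)\|,\qquad K=\sup_{0<|r|\le1}\frac{N(r)}{|r|}.$$

By the tower property, $\mathbb E[h_r(Y)]=0$ and $\mathbb E[g(X)h_r(Y)]=N(r)^2$. We must show that $K\le1$. Below, $0<|r|\le1$, and $Y,Z,Z',Y_1,Y_2,\ldots$ are independent standard Gaussian variables.

*Step 1: $K$ is finite.* Let $n=\lfloor r^{-2}\rfloor\ge1$, so that $nr^2\le1\le2nr^2$, and set

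$$X=r(Y_1+\cdots+Y_n)+\sqrt{1-nr^2}\,Z.$$

Each $(X,Y_i)$ is an $r$-pair. The variables $h_r(Y_i)$ are independent with zero mean, so their sum has norm $\sqrt n\,N(r)$. By Cauchy–Schwarz,

$$nN(r)^2=\mathbb E\Big[g(X)\sum_{i=1}^n h_r(Y_i)\Big]\le\sqrt n\,N(r).$$

Hence $N(r)\le1/\sqrt n\le\sqrt2\,|r|$.

*Step 2: $K^2\le K$.* Now set

$$X=rY+\sqrt{1-r^2}\,Z,\qquad X'=rY+\sqrt{1-r^2}\,Z'.$$

Given $Y$, the variables $g(X)$ and $g(X')$ are independent, each with conditional mean $h_r(Y)$. Also, $(X,X')$ is an $r^2$-pair. Evaluating $\mathbb E[g(X)g(X')]$ once by conditioning on $Y$ and once by conditioning on $X'$, and using Cauchy–Schwarz, we get

$$N(r)^2=\mathbb E[g(X)g(X')]=\mathbb E[h_{r^2}(X')g(X')]\le N(r^2)\le Kr^2.$$

Dividing by $r^2$ and taking the supremum gives $K^2\le K$. Since $K$ is finite, $K\le1$. ∎

To prove the theorem, standardize $X_1$ and $X_2$, which changes neither $\mathcal H_j$ nor $P_j$. Write $f-f'=\mu+g$, so that $g$, $P_2g$, and $P_1P_2g$ all have zero mean. Both $(X_1,X_2)$ and $(X_2,X_1)$ are $\rho$-pairs, so the lemma gives

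$$\|P_1P_2g\|\le|\rho|\,\|P_2g\|\le\rho^2\|g\|.$$

By (10),

$$d(T(f),T(f'))=\mu^2+\|P_1P_2g\|^2\le\mu^2+\rho^4\|g\|^2.$$

Since $d(f,f')=\mu^2+\|g\|^2$, this is (6). If $f-f'$ is affine, then $g$ is a multiple of $X_1$ and $P_1P_2g=\rho^2g$, so equality holds. ∎
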